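# Composing Private Location Releases under Stationary Markov Mobility: The Leakage at a Timestamp up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who shares her location continually can make each release differentially private. Her locations are correlated, however, so each of them is also reflected in earlier and later releases. Existing analyses bound this accumulated leakage through worst-case likelihood ratios or couplings, or treat special chains. They do not determine how much a general mobility model leaks.

In this paper, we determine the worst-case leakage about the location at one timestamp, up to universal constant factors, for every finite stationary Markov model. The adversary sees an arbitrarily long trace of adaptively chosen releases, each $\epsilon$-differentially private in the current location, with $\epsilon\le1$. Leakage is measured in squared Hellinger distance and averaged over the most exposed locations of total probability $\delta$. First, we introduce the memory profile $\kappa(t)$, which depends only on the joint law of two locations $t$ steps apart. Second, we prove that the leakage is of order $\epsilon^2\sum_{0\le t\le1/\epsilon^2}\min\{1,\kappa(t)/\delta\}$. No reversibility, irreducibility or spectral gap is assumed. Third, when the profile decays sufficiently, we give a per-release budget under which the whole trace is approximately differentially private for the location at any one timestamp, on a protocol-dependent set of probability more than $1-\delta$.

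**Keywords:** Location privacy; Differential privacy; Composition; Markov model; Memory profile

## 1 Introduction

Location-based services receive a stream of positions from each user and can store it indefinitely. Xiao and Xiong [1] brought differential privacy to this setting. They model mobility by a Markov chain and, at each timestamp, hide the user in a $\delta$-location set, which carries probability at least $1-\delta$ given the earlier releases.

Their guarantee concerns one release at a time, and they left open how to measure the guarantee of the entire released trace. We study this question for the secret that their definition protects: how much does the entire released trace reveal about the location at one timestamp?

**Limits of Existing Analyses.** Later work bounds the accumulated leakage by a recursion on likelihood ratios [2], or by paying for every timestamp until the chain has forgotten the secret [3, 4, 6]. Two examples show what such bounds miss.

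I. A user walks randomly on a bounded-degree expander with $m$ cells. From two typical cells, the sets reachable in $t$ steps stay disjoint until $t$ is of order $\log m$. An argument that waits for the walks to meet must pay for that many releases. We show that a typical location leaks only $O(\epsilon^2)$, as though it had been released once.

II. Add some cells, of small total probability, in which the user stays indefinitely. The mixing time becomes infinite and the spectral gap vanishes. Bounds stated in these terms now say nothing, although most locations are hardly affected.

Adaptivity is a further obstacle. As in [1], each mechanism may depend on all earlier outputs. A protocol could therefore spend a long time following a faint clue about the secret.

**Contributions.** We consider a finite stationary Markov chain and $0<\epsilon\le1$. Each release depends on the current location and the earlier releases, and is $\epsilon$-differentially private in that location.

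First, we define the *memory profile* $\kappa(t)$. Roughly, it is the probability of the locations from which one yes/no question about the location $t$ steps away has a noticeably biased answer. We turn this profile into an explicit nonadaptive attack (Theorem 4.1).

Second, we prove that no protocol beats this attack by more than a constant factor (Theorem 5.1). Let $\mathrm{Leak}(\epsilon,\delta)$ be the largest possible squared Hellinger leakage, averaged over the most exposed $\delta$-fraction of locations. For every chain and every $0<\delta\le1$,

$$\mathrm{Leak}(\epsilon,\delta)\asymp\epsilon^2\sum_{t=0}^{\lfloor\epsilon^{-2}\rfloor}\min\Big\{1,\frac{\kappa(t)}{\delta}\Big\}.$$

The constants do not depend on the chain, the map or the length of the trace. In particular, adaptivity and releases more than $\epsilon^{-2}$ steps from the secret raise the worst case by only a constant factor.

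Third, we obtain a budget rule (Theorem 5.2). Let $\epsilon'\le1$, $\beta\le1/2$ and $\tau\ge1$, and suppose $\kappa(\tau)\le c\delta\beta^4$ for a universal constant $c$. A per-release budget of $c\epsilon'/(\sqrt\tau\log(1/\beta))$ then makes a trace of any length $(\epsilon',\beta)$-differentially private for the location at any given timestamp. The guarantee holds on a set of locations that depends on the protocol and has probability more than $1-\delta$.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $\pi$ | cells and their stationary distribution |
| $M$, $M^*$ | transition matrix and its time reversal |
| $X_t$, $Z_t$ | true location and release at timestamp $t$ |
| $Q_x$, $Q$ | law of the released trace given $X_0=x$, and its unconditional law |
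| $[g]$ | average of $g$ over its worst $\delta$-fraction |
| $\kappa(t)$ | memory profile |

*Table 1: Notation*

### 2.1 Mobility Model

The true trace $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a finite set $\mathcal S$, with transition matrix $M$ and marginal $\pi>0$. The reversed trace has transition matrix $M^*(x,y)=\pi(y)M(y,x)/\pi(x)$. The letter $P$ stands for either $M$ or $M^*$.

We write $Pf(x)=\sum_yP(x,y)f(y)$ and $\pi(f)=\sum_x\pi(x)f(x)$. By stationarity, we may take the secret to be $X_0$.

### 2.2 Release Protocols

**Definition 2.1 ($\epsilon$-Protocol).** At each timestamp $t$ of an arbitrary finite interval, an $\epsilon$-protocol uses fresh randomness to release $Z_t\sim q_t(\cdot\mid X_t,Z_{<t})$, with values in a standard Borel space. For all cells $x,x'$ and all histories $z_{<t}$,

$$q_t(\cdot\mid x,z_{<t})\le e^\epsilon q_t(\cdot\mid x',z_{<t}).$$

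The protocol is *nonadaptive* if no $q_t$ depends on $z_{<t}$.

The framework of [1] is an $\epsilon$-protocol. Its location set is a function of the history, its surrogate rule maps every cell into that set, and its mechanism is $\epsilon$-differentially private on the set. We assume $0<\epsilon\le1$ throughout.

### 2.3 Distances and Standard Inequalities

For finite measures, let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The Hellinger distance $H$ is a metric. Its square is jointly convex and does not increase under post-processing.

Two laws are *$(\epsilon',\beta)$-indistinguishable* if $\mu(E)\le e^{\epsilon'}\nu(E)+\beta$ for all events $E$, and likewise with $\mu$ and $\nu$ exchanged.

**Fact 2.1 (Little Grothendieck Inequality [13]).** Let $(A_{xy})$ be a real positive semidefinite matrix, and let $v_x$ be vectors of length at most 1 in a real Hilbert space. Then

$$\sum_{x,y}A_{xy}\langle v_x,v_y\rangle\le2\max_{|f|\le1}\sum_{x,y}A_{xy}f(x)f(y).$$

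**Fact 2.2 (Maximal Ergodic Inequality [15]).** Let $\sigma_1,\sigma_2,\dots$ be a stationary $\{0,1\}$-valued sequence. The probability that $\sigma_1+\dots+\sigma_k>k/2$ for some $k$ is at most $2\Pr(\sigma_1=1)$.

**Fact 2.3 (Burkholder's Inequality [16]).** Martingale differences $d_i$ satisfy $(\mathbb E(\sum_id_i)^4)^{1/2}\lesssim\sum_i(\mathbb Ed_i^4)^{1/2}$.

**Fact 2.4 (Advanced Composition [10]).** Suppose two sequentially generated transcripts have the same conditional laws given any common history, except at $n$ fixed steps, where these laws are within a factor $e^\epsilon$ of each other. For every $0<\beta<1$, the transcripts are $(\epsilon\sqrt{2n\log(1/\beta)}+n\epsilon(e^\epsilon-1),\ \beta)$-indistinguishable.

## 3 Privacy Definition

### 3.1 Leakage on a $\delta$-Fraction of Locations

Following the idea of the $\delta$-location set, we want a guarantee for all locations outside a set of small probability. Fix $0<\delta\le1$. Call $\rho:\mathcal S\to[0,1/\delta]$ *admissible* if $\pi(\rho)=1$. For $g\ge0$, put

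$$[g]=\max_{\rho\text{ admissible}}\pi(\rho g)=\int_0^\infty\min\Big\{1,\frac{\pi(g>u)}{\delta}\Big\}\,du.\tag{1}$$

The maximum is attained by placing $\rho$ on the largest values of $g$, which gives the second expression. The functional $[\cdot]$ is monotone and sublinear, and

$$\pi(g)\le[g]\le\min\{\max g,\ \pi(g)/\delta\},\qquad[g]^2\le[g^2],\qquad[Pg]\le[g].\tag{2}$$

The last inequality holds because the time reversal of $P$ preserves admissibility.

**Definition 3.1 (Leakage).** The *exposure* of a cell $x$ under a protocol is $\ell(x)=H^2(Q_x,Q)$. The *leakage* $\mathrm{Leak}(\epsilon,\delta)$ is the supremum of $[\ell]$ over all $\epsilon$-protocols.

The cells with $\ell(x)>[\ell]$ have total probability less than $\delta$. For $\delta=1$, the quantity $[\ell]$ is the mean exposure. For $\delta\le\min\pi$, it is the maximum exposure.

The reference law $Q$ can be replaced by any finite measure $\nu$ at a constant cost. Convexity gives $H^2(Q,\nu)\le\sum_x\pi(x)H^2(Q_x,\nu)$, so by the triangle inequality

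$$[\ell]\le4\,[H^2(Q_\bullet,\nu)].\tag{3}$$

**Definition 3.2 (Differential Privacy of the Trace).** The released trace is *$(\epsilon',\beta)$-differentially private on* $\Delta\subseteq\mathcal S$ if $Q_x$ and $Q_{x'}$ are $(\epsilon',\beta)$-indistinguishable for all $x,x'\in\Delta$.

### 3.2 Adversarial Knowledge

The parameter $\delta$ also measures the strength of an adversary. Suppose that side information about $X_0$ alone gives her a prior $\mu\le\pi/\delta$, and let $Q_\mu=\sum_x\mu(x)Q_x$. The expected squared Hellinger distance between her posterior and her prior is $\sum_x\mu(x)H^2(Q_x,Q_\mu)$. By the argument for (3), this is at most $4\mu(\ell)\le4[\ell]$.

Thus $\delta=1$ corresponds to the standard adversary of [1], and $\delta\le\min\pi$ allows every prior on $X_0$.

## 4 Memory Profile

### 4.1 Memory Profile

**Definition 4.1 (Memory Profile).** For $t\ge0$, let

$$\kappa(t)=\max_{P\in\{M,M^*\}}\ \max_{B\subseteq\mathcal S}\ \sum_x\pi(x)\Big(|P^t(x,B)-\pi(B)|-\tfrac18\Big)_+.$$

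We also write

$$\bar\kappa(t)=\min\{1,\kappa(t)/\delta\},\qquad\Phi=\epsilon^2\sum_{t=0}^{\lfloor\epsilon^{-2}\rfloor}\bar\kappa(t).$$

The region $B$ is chosen before the cell $x$. Total variation distance chooses a separate region for each $x$, which is why $\kappa$ can be small long before the chain has mixed.

By convexity, the maximum is unchanged if indicators are replaced by functions $f:\mathcal S\to[0,1]$. Since $P$ preserves this class and preserves means, $\kappa$ is nonincreasing.

Let $\operatorname{osc}f=\max f-\min f$. Clipping $P^tf$ to within $\frac18\operatorname{osc}f$ of $\pi(f)$ gives, for every real $f$, a decomposition

$$P^tf=g+e,\qquad\operatorname{osc}g\le\tfrac14\operatorname{osc}f,\qquad|e|\le\operatorname{osc}f,\qquad\pi(|e|)\le\kappa(t)\operatorname{osc}f.\tag{4}$$

### 4.2 Lower Bound of Leakage

A *lag* $t\ge0$ means the timestamp $t$ when $P=M$, and the timestamp $-t$ when $P=M^*$.

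**Lemma 4.1.** Let $g=P^s1_B$, and let $W\subseteq\{0,\dots,s\}$ be nonempty with $\epsilon^2|W|\le1$. There is a nonadaptive $\epsilon$-protocol, releasing only at lags in $W$, such that for all distributions $\mu,\nu$ on $\mathcal S$,

$$H^2(Q_\mu,Q_\nu)\ge\tfrac1{32}\,\epsilon^2|W|\,(\mu(g)-\nu(g))^2.$$

*Proof.* At lag $t\in W$, a user in cell $y$ releases a random sign with mean $\frac\epsilon2P^{s-t}1_B(y)$. All likelihood ratios are at most $(1-\epsilon/2)^{-1}\le e^\epsilon$.

Let $V$ be the sum of the signs. Its mean under $Q_\mu$ is $\frac\epsilon2|W|\mu(g)$. Given the true trace the signs are independent, so its second moment is at most $|W|+\epsilon^2|W|^2/4\le2|W|$. The lemma follows from the Cauchy–Schwarz bound

$$\big(Q_\mu(V)-Q_\nu(V)\big)^2\le2\big(Q_\mu(V^2)+Q_\nu(V^2)\big)H^2(Q_\mu,Q_\nu).\qquad\square$$

**Theorem 4.1 (Lower Bound).** There is a nonadaptive $\epsilon$-protocol, releasing single bits at timestamps $|t|\le\epsilon^{-2}$, such that $[\ell]\ge2^{-13}\Phi$ simultaneously for all $\delta$.

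*Proof.* Consider the lags $s_i=2^i-1\le\epsilon^{-2}$. Put $W_0=\{0\}$ and $W_i=\{s_{i-1}+1,\dots,s_i\}$. These sets are disjoint, and $2^{i-1}\le|W_i|\le\epsilon^{-2}$.

For each $i$, choose $P_i$ and $B_i$ attaining $\kappa(s_i)$, and run the protocol of Lemma 4.1 on $W_i$. The set

$$A_i=\{x:|P_i^{s_i}(x,B_i)-\pi(B_i)|>1/8\}$$

has probability at least $\kappa(s_i)$. By Lemma 4.1 and post-processing, $\ell\ge2^{i-12}\epsilon^2$ on $A_i$. Integrating (1) over the intervals $[2^{i-13}\epsilon^2,2^{i-12}\epsilon^2)$ and using monotonicity of $\kappa$, we get

$$[\ell]\ge2^{-13}\epsilon^2\sum_i2^i\bar\kappa(s_i)\ge2^{-13}\Phi.\qquad\square$$

### 4.3 From Regions to Vectors

The profile concerns one region at a time, whereas a trace answers many questions. We bridge this gap by working with functions $F$ from $\mathcal S$ to a real Hilbert space. Define

$$\|F\|_p=[\,|F|^p]^{1/p},\qquad\|F\|_\infty=\max|F|,\qquad DF=F-\pi(F),\qquad R_t=DP^t.$$

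By (2), $P$ has norm at most 1 and $D$ has norm at most 2 in each of these norms. Let

$$\theta(t)=\max_P\ \max_{f:\mathcal S\to[0,1]}\|R_tf\|_2^2.$$

This sequence is nonincreasing and bounded by 1.

**Lemma 4.2.** For all integers $j,t\ge0$ we have $\sqrt{\theta(jt)}\le4^{-j}+3\sqrt{\bar\kappa(t)}$. Moreover,

$$\epsilon^2\sum_{0\le t\le\epsilon^{-2}}\theta(t)\le22\Phi.\tag{5}$$

*Proof.* Apply $R_s$ to (4) with $0\le f\le1$. Since $[e^2]\le\bar\kappa(t)$,

$$\sqrt{\theta(s+t)}\le\tfrac14\sqrt{\theta(s)}+2\sqrt{\bar\kappa(t)}.$$

Iterating gives the first claim. Squaring gives $\theta(t)\le\frac18\theta(\lceil t/2\rceil)+8\bar\kappa(\lfloor t/2\rfloor)$. Summing over $t\le\epsilon^{-2}$ yields $\sum\theta\le\frac14\sum\theta+16\sum\bar\kappa$, which implies (5). $\square$

**Lemma 4.3.** Every Hilbert-valued $F$ satisfies

$$\|R_tF\|_2^2\le8\theta(t)\|F\|_\infty^2,\qquad\|R_tF\|_4\le3\theta(t)^{1/4}\|F\|_\infty,\qquad\|R_tF\|_2\le5\theta(t)^{1/4}\|F\|_4.$$

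*Proof.* For admissible $\rho$, the quadratic form $f\mapsto\pi(\rho(R_tf)^2)$ is positive semidefinite and is at most $4\theta(t)$ when $|f|\le1$. Fact 2.1 gives the first bound. The second follows from the first and $|R_tF|\le2\|F\|_\infty$.

For the third, split $F$ according to whether $|F|\le u$. This gives $\|R_tF\|_2\le u\sqrt{8\theta(t)}+2\|F\|_4^2/u$, and we optimize over $u$. $\square$

Each of these bounds passes from a stronger norm to a weaker one, so none can be iterated. The next lemma obtains a contraction in a single norm by deleting a few cells.

**Lemma 4.4 (Core Set).** For every $0<\eta<1$ there are an integer $j\ge1$ and constants $c,C>0$, depending only on $\eta$, with the following property. If $\bar\kappa(\tau)\le c$, then for each $P$ there is a set $G\subseteq\mathcal S$ with $\pi(G^c)\le C\kappa(\tau)$ and

$$\|R_{j\tau}(1_GF)\|_4\le\eta\|F\|_4\quad\text{for all Hilbert-valued }F.$$

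*Proof.* Choose $a\in(0,1/2)$ with $2(1000a^3)^{1/4}\le\eta/2$, and put $u_0=(6/a)^{1/4}$. Then choose $j$ and $c$ so that

$$4^{-j}\le a/3,\qquad c\le a^5/12,\qquad3u_0(4^{-j}+3\sqrt c)^{1/2}\le\eta/2.$$

Write $K=P^{j\tau}$ and $\kappa=\kappa(\tau)$. Note that $\kappa\le\bar\kappa(\tau)\le c$.

*Choice of $G$.* Call a set $B$ *sticky* if $\pi((K1_B-a)_+)>a^4\pi(B)$. A disjoint union of sticky sets is sticky, because $u\mapsto(u-a)_+$ is superadditive on $[0,\infty)$.

Applying (4) $j$ times gives $K1_B=g+e$ with $\operatorname{osc}g\le4^{-j}$ and $\pi(|e|)\le2\kappa$. If $\pi(B)\le a/3$, then $g\le\pi(B)+2\kappa+4^{-j}\le a$, and so $(K1_B-a)_+\le|e|$. A sticky set of probability at most $a/3$ therefore has probability at most $2\kappa/a^4\le a/6$.

Let $G^c$ be an inclusion-maximal sticky set of probability at most $a/3$, or the empty set if there is none. By maximality, no $B\subseteq G$ with $\pi(B)\le a/6$ is sticky. Markov's inequality gives, for every such $B$,

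$$\pi(K1_B>2a)\le a^3\pi(B).$$

*Functions with small support.* Let $f\ge0$ be supported on a subset of $G$ of probability at most $a/6$. For every $u>0$ we have $f\le u+\frac u{2a}1_{f>u}+f1_{f>u/(2a)}$. Hence

$$\pi(Kf>3u)\le a^3\pi(f>u)+u^{-1}\pi(f1_{2af>u}).$$

Multiplying by $4u^3$ and integrating over $u$ gives

$$\pi((Kf)^4)\le81\big(1+\tfrac{32}3\big)a^3\pi(f^4)\le1000a^3\pi(f^4).\tag{6}$$

*General functions.* We may assume that $F$ is supported on $G$ and that $\|F\|_4=1$. Let $B=\{|F|>u_0\}$. By Markov's inequality, $\pi(B)\le a/6$. Also $\pi(B)<\delta$, since otherwise $[|F|^4]\ge u_0^4>1$. Thus (1) gives $\pi(1_B|F|^4)=\delta[1_B|F|^4]\le\delta$.

Applying (6) to $f=1_B|F|$ and then using (2), we get $\|K(1_BF)\|_4^4\le1000a^3$. Therefore $\|R_{j\tau}(1_BF)\|_4\le\eta/2$. The rest of $F$ is bounded by $u_0$, so by Lemmas 4.2 and 4.3 it contributes at most $3u_0\theta(j\tau)^{1/4}\le\eta/2$. $\square$

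## 5 Composition of Location Releases

### 5.1 Framework

We first treat *one-sided* protocols. A *forward* protocol releases only at timestamps $t\ge0$, and for it we put $Y_t=X_t$ and $P=M$. A *backward* protocol releases only at timestamps $t\le0$, and for it we put $Y_t=X_{-t}$ and $P=M^*$. The word "earlier" always refers to real time. It means a smaller lag in the forward case and a larger lag in the backward case.

**Likelihood Operators.** Consider the release at lag $t$, given the earlier releases. Let $1+\xi_t(x)$ be the density of its law when the user is in cell $x$, relative to its law under $Q$. The latter is a mixture of the former laws, so

$$|\xi_t(x)|\le e^\epsilon-1\le2\epsilon,\qquad\mathbb E[\xi_t(x)\mid\text{earlier releases}]=0.\tag{7}$$

We put $\xi_t=0$ if nothing is released. From now on, $\mathbb E$ averages over $Z\sim Q$ with the path $Y$ held fixed, and $\mathbb E^Y$ averages over the path with $Z$ held fixed. A *random function* is a bounded real function $F(x)$ that may also depend on $Z$. Define

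$$L_{r,s}=\prod_{r\le t<s}(1+\xi_t(Y_t)),\qquad T_{r,s}F(x)=\mathbb E^Y[L_{r,s}F(Y_s)\mid Y_r=x].$$

Then $T_{r,s}T_{s,u}=T_{r,u}$. Also $dQ_x/dQ=T_{0,n}1(x)$ whenever $n$ exceeds the largest lag used.

**Norms.** In the forward case, let $\mathcal G_r$ be generated by the releases at lags less than $r$. In the backward case, let every $\mathcal G_r$ be trivial. In that case we apply $T_{r,s}$ only to functions of the releases at lags at least $s$, and the lemmas below carry this restriction. Put

$$\|F\|_{p,r}=\operatorname*{ess\,sup}\big\|\,\mathbb E[F^2\mid\mathcal G_r]^{1/2}\big\|_p,\qquad p\in\{2,4,\infty\}.$$

By Jensen's inequality, this is nondecreasing in $r$. Given $\mathcal G_r$, a random function is a function from $\mathcal S$ to an $L^2$ space. Hence Lemmas 4.3 and 4.4 hold for the norms $\|\cdot\|_{p,r}$.

**Lemma 5.1.** Let $n=s-r\le\epsilon^{-2}$ and $p\in\{4,\infty\}$. Then

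$$\|T_{r,s}F\|_{p,r}\lesssim\|F\|_{p,s},\qquad\|(T_{r,s}-P^n)F\|_{p,r}\lesssim\epsilon\sqrt n\,\|F\|_{p,s}.$$

*Proof.* Fix the path and condition on the releases earlier than the window of lags $[r,s)$. By (7), each factor of $L_{r,s}$ has conditional fourth moment $1+O(\epsilon^2)$. The partial products, taken in real-time order, thus form a martingale with bounded fourth moments, whose increments have $L^4$ norm $O(\epsilon)$. By Fact 2.3, $L_{r,s}-1$ has $L^4$ norm $O(\epsilon\sqrt n)$.

Let $W$ be $L_{r,s}$ or $L_{r,s}-1$, and let $w$ be the corresponding bound on its conditional $L^4$ norm. Put

$$F'(x)=\mathbb E^Y[WF(Y_s)\mid Y_r=x],\qquad v=\mathbb E[F^2\mid\mathcal G_s].$$

We claim that, pointwise on $\mathcal S$,

$$\mathbb E[F'^2\mid\mathcal G_r]\le w^2\big(P^n\,\mathbb E[v^2\mid\mathcal G_r]\big)^{1/2}.\tag{8}$$

In the forward case $W$ is $\mathcal G_s$-measurable. For a path ending at $y$, Cauchy–Schwarz gives

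$$\mathbb E[W^2F(y)^2\mid\mathcal G_r]=\mathbb E[W^2v(y)\mid\mathcal G_r]\le w^2\,\mathbb E[v(y)^2\mid\mathcal G_r]^{1/2}.$$

In the backward case $F$ is determined before the window, so $\mathbb E[W^2F(y)^2]\le w^2v(y)$. In both cases, averaging over paths with Jensen's inequality proves (8).

The case $p=\infty$ is immediate from (8). For $p=4$, square (8), apply $[\cdot]$, and use (2) and the convexity of $[\cdot]$. $\square$

### 5.2 Leakage of a Short Window

**Lemma 5.2.** Let $n=s-r\le\epsilon^{-2}$ and $\varphi(n)=(\theta(n)+\Phi)^{1/4}$. Then

$$\|DT_{r,s}F\|_{4,r}\lesssim\varphi(n)\|F\|_{\infty,s},\qquad\|DT_{r,s}F\|_{2,r}\lesssim\varphi(n)\|F\|_{4,s}.$$

*Proof.* For $n=0$ this is Lemma 4.3. Otherwise let $0=n_0<n_1<\dots<n_J=n$ consist of $0$, the powers of two below $n$, and $n$. Telescoping gives

$$DT_{r,s}=R_n+\sum_{i<J}R_{n_i}\big(T_{r+n_i,\,r+n_{i+1}}-P^{n_{i+1}-n_i}\big)T_{r+n_{i+1},\,s}.$$

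We have $n_{i+1}-n_i\le n_i+1$. By Lemmas 4.3 and 5.1, both operator norms are at most a constant times

$$\theta(n)^{1/4}+\sum_{i<J}\theta(n_i)^{1/4}\big(\epsilon^2(n_i+1)\big)^{1/2}.$$

Monotonicity and (5) give $\epsilon^2(n_i+1)\theta(n_i)\le22\Phi$. The sum is therefore at most $(22\Phi)^{1/4}\sum_i(\epsilon^2(n_i+1))^{1/4}$. This is $O(\Phi^{1/4})$, because the $n_i$ grow geometrically and stay below $\epsilon^{-2}$. $\square$

**Lemma 5.3.** If $n\le\epsilon^{-2}$, then $\|DT_{0,n}1\|_{2,0}^2\lesssim\Phi$.

*Proof.* In the backward case, telescoping one step at a time gives

$$DT_{0,n}1=\sum_{t<n}R_t\big(\xi_t\cdot PT_{t+1,n}1\big).$$

At each cell the summands are orthogonal in $L^2(Q)$, by (7). By Lemmas 4.3 and 5.1, summand $t$ has squared norm $O(\epsilon^2\theta(t))$. Subadditivity of $[\cdot]$ and (5) finish this case.

In the forward case, let $u_t=DT_{0,t}1$ and $\psi_t=\|u_t\|_{2,0}$. At each cell, $u_t$ is a martingale with $u_0=0$ and increments $DT_{0,t}\xi_t$. Thus $\psi_t$ is nondecreasing, and

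$$\psi_{t+1}^2\le\psi_t^2+\|DT_{0,t}\xi_t\|_{2,0}^2.$$

Put $s=\lfloor t/2\rfloor$ and $F=T_{s,t}\xi_t$. Splitting $F=\pi(F)+DF$ gives

$$DT_{0,t}\xi_t=\pi(F)\,u_s+(DT_{0,s})(DT_{s,t})\xi_t.$$

Here $u_s$ is $\mathcal G_s$-measurable, and $\mathbb E[\pi(F)^2\mid\mathcal G_s]\lesssim\epsilon^2$ by Lemma 5.1. So the first term has norm $O(\epsilon\psi_s)$. Applying the two bounds of Lemma 5.2 in succession, the second has norm $O(\epsilon\varphi(s)\varphi(t-s))$. Therefore

$$\psi_{t+1}^2\le(1+C\epsilon^2)\psi_t^2+C\epsilon^2\big(\theta(\lfloor t/2\rfloor)+\Phi\big).$$

Iterating over at most $\epsilon^{-2}$ steps and using (5) gives $\psi_n^2\lesssim\Phi$. $\square$

### 5.3 Leakage of the Entire Trace

We cut a long trace into blocks. A block that ends in the core set contracts the dependence on the secret, and any other block enlarges it by at most a constant factor. Paths that leave the core set too often are discarded.

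**Blocks.** By Lemma 5.1, there is a universal $C_0\ge1$ such that $\|DT_{r,s}F\|_{4,r}\le C_0\|F\|_{4,s}$ for $s-r\le\epsilon^{-2}$. Apply Lemma 4.4 with $\eta=1/(32C_0)$, which fixes $j$. Suppose that an integer $\tau\ge1$ satisfies

$$\epsilon^2\tau\le c_*,\qquad\bar\kappa(\tau)\le c_*,\tag{9}$$

where $c_*<1$ is a sufficiently small universal constant. Then the block length $b=j\tau$ is at most $\epsilon^{-2}$, and the core set $G$ satisfies $\pi(G^c)/\delta\lesssim\bar\kappa(\tau)$. Define

$$U_i^0F=T_{(i-1)b,\,ib}(1_GF),\qquad U_i^1F=T_{(i-1)b,\,ib}(1_{G^c}F).$$

On a block, $DT=R_b+D(T-P^b)$. For $c_*$ small enough, Lemma 5.1 bounds the norm of the second term by $\eta$. As maps from $\|\cdot\|_{4,ib}$ to $\|\cdot\|_{4,(i-1)b}$, the block operators therefore satisfy

$$\|DU_i^0\|\le\frac1{16C_0},\qquad\|DU_i^1\|\le C_0.\tag{10}$$

Let $\Gamma_k$ be the set of words $\sigma\in\{0,1\}^k$ in which no prefix has more ones than zeros. For $\sigma\in\Gamma_k$, put

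$$h_\sigma=(DU_1^{\sigma_1})\cdots(DU_k^{\sigma_k})1.$$

The product of the bounds (10) along $\sigma$ is at most $4^{-k}$. It remains $O(4^{-k})$ if one or two factors are omitted.

Choose $N$ so that $Nb$ exceeds every lag used, and let $\gamma_k=\pi(T_{kb,Nb}1)$.

**Lemma 5.4 (Expansion).** Under (9), every one-sided protocol satisfies

$$\frac{dQ_x}{dQ}=1+w(x)+\sum_{k=1}^N\sum_{\sigma\in\Gamma_k}c_\sigma h_\sigma(x),\tag{11}$$

where $[\mathbb E|w|]\lesssim\bar\kappa(\tau)$, and the random coefficients $c_\sigma\in[0,\gamma_k]$ do not depend on $x$. Moreover:

I. In the backward case, $\gamma_k=1$.

II. In the forward case, $\mathbb E[\gamma_k\mid\mathcal G_{kb}]=1$, and $h_\sigma$ is $\mathcal G_{kb}$-measurable for $\sigma\in\Gamma_k$.

*Proof.* Call a path *good* if the word $(1_{G^c}(Y_{ib}))_{1\le i\le N}$ belongs to $\Gamma_N$. Let $\mathrm{bad}(x)$ be the probability that a path from $x$ is not good. Fact 2.2 gives $\pi(\mathrm{bad})\le2\pi(G^c)$, so $[\mathrm{bad}]\lesssim\bar\kappa(\tau)$.

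Let $p(x)=dQ_x/dQ$, so that $\pi(p)=1$. The contribution of good paths to $p$ is

$$f=\sum_{\sigma\in\Gamma_N}U_1^{\sigma_1}\cdots U_N^{\sigma_N}1.$$

We have $p\ge f$ and $\mathbb E(p-f)=\mathrm{bad}$. Put $w=D(p-f)$. Then $p=1+w+Df$ and $[\mathbb E|w|]\le2[\mathrm{bad}]$.

Fix a word in $\Gamma_N$, and let $V_k=U_{k+1}^{\sigma_{k+1}}\cdots U_N^{\sigma_N}1$, with $V_N=1$. Iterating the identity $DV_{k-1}=DU_k^{\sigma_k}(\pi(V_k)+DV_k)$ gives

$$DV_0=\sum_{k=1}^N\pi(V_k)\,h_{\sigma_1\dots\sigma_k}.$$

Sum over $\Gamma_N$ and collect equal prefixes to obtain (11). The coefficient of a prefix is the sum of the nonnegative numbers $\pi(V_k)$ over its good continuations. The sum over all continuations is $\gamma_k$.

In the backward case, $\gamma_k$ is the density of the law of the releases at lags at least $kb$, relative to their law under $Q$. These are the same law, so $\gamma_k=1$. In the forward case, (7) gives $\mathbb E[T_{kb,Nb}1\mid\mathcal G_{kb}]=1$ at every cell, and $h_\sigma$ involves only lags less than $kb$. $\square$

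**Theorem 5.1 (Composition).** For every finite stationary Markov chain and all $\epsilon,\delta\in(0,1]$,

$$\mathrm{Leak}(\epsilon,\delta)\asymp\epsilon^2\sum_{t=0}^{\lfloor\epsilon^{-2}\rfloor}\min\Big\{1,\frac{\kappa(t)}\delta\Big\}.$$

*Proof.* By Theorem 4.1, it remains to show that $[\ell]\lesssim\Phi$ for every $\epsilon$-protocol.

*Step 1: easy ranges.* If $\Phi>c_*^2$, the claim follows from $\ell\le2$.

If $\epsilon^2>c_*$, apply Lemma 4.3 with $t=0$ to the unit vectors $F(x)=\sqrt{dQ_x/dQ}\in L^2(Q)$. Inequality (3) with $d\nu=\pi(F)^2dQ$ gives $[\ell]\le32\theta(0)$. This is $O(\Phi)$ by (5).

In the remaining case take $\tau=\lfloor c_*\epsilon^{-2}\rfloor\ge1$. Monotonicity gives $\bar\kappa(\tau)\le\Phi/c_*\le c_*$, so (9) holds. It also gives $\theta(b)\le\theta(\tau)\le22\Phi/c_*$, so $\varphi(b)\lesssim\Phi^{1/4}$.

*Step 2: the terms of the expansion.* For a one-sided protocol and $\sigma\in\Gamma_k$, we claim that

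$$\|h_\sigma\|_{2,0}\lesssim4^{-k}\sqrt\Phi.\tag{12}$$

For $k\ge2$, apply the first bound of Lemma 5.2 to block $k$, the bounds (10) to the middle blocks, and the second bound of Lemma 5.2 to block 1. Each of the two end blocks contributes a factor $O(\Phi^{1/4})$.

For $k=1$, the only word is $0$, and $h_0=DT_{0,b}1-DT_{0,b}1_{G^c}$. Lemma 5.3 bounds the first term. For the second, Jensen's inequality and $\mathbb EL_{0,b}^2\lesssim1$ give $\mathbb E(T_{0,b}1_{G^c})^2\lesssim P^b1_{G^c}$. Since $[P^b1_{G^c}]\lesssim\Phi$, this proves (12).

*Step 3: backward protocols.* If $p=1+u+v\ge0$, then

$$(\sqrt p-1)^2\le\min\{(p-1)^2,|p-1|\}\le4u^2+2|v|,\tag{13}$$

as one sees by comparing $|u|$ with $|v|$. Let $u$ be the double sum in (11), and let $v=w$. Since $c_\sigma\le1$ and $|\Gamma_k|\le2^k$, inequality (12) gives $\|u\|_{2,0}\lesssim\sqrt\Phi$. Taking $\mathbb E$ and then $[\cdot]$ in (13) proves $[\ell]\lesssim\Phi$.

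*Step 4: forward protocols.* Here the coefficients $c_\sigma$ can be large, and we control them with Step 3. Fix $k$. Let $\alpha(y)$ be the density, relative to $Q$, of the law of $Z_{<kb}$ given $X_{kb}=y$. Let $\omega=T_{kb,Nb}1$. By the Markov property $\pi(\alpha\omega)=\pi(T_{0,Nb}1)=1$, and hence

$$\gamma_k=\pi(\omega)\le2+\pi(\omega1_{\alpha<1/2}).$$

Since $\mathbb E[\omega\mid\mathcal G_{kb}]=1$, it follows that

$$\mathbb E[(c_\sigma-2)_+\mid\mathcal G_{kb}]\le m_k:=\pi(\alpha<1/2).$$

The releases $Z_{<kb}$ form a backward protocol for the secret $X_{kb}$, and its exposure at $y$ is $\mathbb E(\sqrt{\alpha(y)}-1)^2$. Step 3 and (2) therefore give

$$\mathbb Em_k^2\le\mathbb Em_k\lesssim\pi\big(\mathbb E(\sqrt\alpha-1)^2\big)\lesssim\Phi.$$

Now apply (13) with

$$u=\sum_\sigma\min\{c_\sigma,2\}\,h_\sigma,\qquad v=w+\sum_\sigma(c_\sigma-2)_+\,h_\sigma,$$

where the sums run over all words in (11). As before, $\|u\|_{2,0}\lesssim\sqrt\Phi$. Conditioning on $\mathcal G_{kb}$ and using Cauchy–Schwarz,

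$$\mathbb E\big((c_\sigma-2)_+|h_\sigma|\big)\le\mathbb E(m_k|h_\sigma|)\lesssim\sqrt\Phi\,(\mathbb Eh_\sigma^2)^{1/2}.$$

By (2) and (12), $[\mathbb E|v|]\lesssim\Phi$. Thus $[\ell]\lesssim\Phi$.

*Step 5: general protocols.* Let $Q_x^-$ and $Q^-$ be the conditional and unconditional laws of $Z_{<0}$, which is the output of a backward protocol. Fixing $Z_{<0}=z$ in the later kernels defines a forward protocol. Denote its laws by $Q_x^z$ and $Q^z=\sum_x\pi(x)Q_x^z$.

By the Markov property, $Q_x(dz,\cdot)=Q_x^-(dz)Q_x^z(\cdot)$. Put $\nu(dz,\cdot)=Q^-(dz)Q^z(\cdot)$. The triangle inequality through $Q^-(dz)Q_x^z(\cdot)$ gives

$$H^2(Q_x,\nu)\le2H^2(Q_x^-,Q^-)+2\int H^2(Q_x^z,Q^z)\,Q^-(dz).$$

Steps 3 and 4, the convexity of $[\cdot]$, and (3) complete the proof. $\square$

### 5.4 Choosing the Privacy Budget

The same expansion gives a guarantee in the usual form of differential privacy.

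**Theorem 5.2.** There is a universal $c>0$ such that the following hold for every finite stationary Markov chain, every integer $\tau\ge1$, and all $\epsilon',\delta\in(0,1]$ and $\beta\in(0,1/2]$.

I. Suppose that
$$\kappa(\tau)\le c\,\delta\beta^4\qquad\text{and}\qquad\epsilon\le\frac{c\,\epsilon'}{\sqrt\tau\,\log(1/\beta)}.$$
Then for every $\epsilon$-protocol there is a set $\Delta$ with $\pi(\Delta)>1-\delta$ on which the released trace is $(\epsilon',\beta)$-differentially private.

II. Suppose that $\kappa(\tau)\ge\delta$, $\delta\le1/16$ and $\epsilon^2\tau\le1$. Then there is a nonadaptive $\epsilon$-protocol for which such a set can exist only if $\epsilon'^2+\beta\ge c\,\epsilon^2\tau$.

*Proof.* I. For small $c$, condition (9) holds. Let $n=\lceil C_1\log(1/\beta)\rceil$, where $C_1$ is a large universal constant. Modify the protocol by feeding it a fixed cell in place of $X_t$ whenever $|t|<nb$. Write $\tilde Q_x$ for the resulting laws.

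Apply Fact 2.4 for each fixed true trace, and then average over traces with $X_0=x$. This shows that $Q_x$ and $\tilde Q_x$ are $(\epsilon'/2,\beta/8)$-indistinguishable, provided that $c$ is small enough in terms of $C_1$.

Next consider any one-sided protocol with $\xi_t=0$ for $t<nb$. For $k\le n$, the innermost factor of $h_\sigma$ is $DU_k^{\sigma_k}1=\pm R_b1_{G^c}$. So (10) gives $\|h_\sigma\|_{4,0}\lesssim4^{-k}\bar\kappa(\tau)^{1/4}$. For $k>n$, it gives $\|h_\sigma\|_{4,0}\le4^{-k}$. By parts I and II of Lemma 5.4, $\mathbb E(c_\sigma|h_\sigma|)\le\mathbb E|h_\sigma|$. For such a protocol, (11) thus yields

$$\Big[\int|dQ_\bullet-dQ|\Big]\lesssim\bar\kappa(\tau)^{1/4}+2^{-n}.$$

Split the modified protocol as in Step 5, now using the triangle inequality in $L^1$. This produces a law $\nu$ for which $g(x)=\int|d\tilde Q_x-d\nu|$ satisfies $[g]\lesssim\bar\kappa(\tau)^{1/4}+2^{-n}$. Choosing $C_1$ large and then $c$ small, we get $[g]\le\beta/8$.

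The set $\Delta=\{g\le\beta/8\}$ then has probability more than $1-\delta$. For $x,x'\in\Delta$, the laws $\tilde Q_x$ and $\tilde Q_{x'}$ differ by at most $\beta/8$ on any event $E$. Chaining the three comparisons gives

$$Q_x(E)\le e^{\epsilon'}Q_{x'}(E)+e^{\epsilon'/2}\beta/4+\beta/8\le e^{\epsilon'}Q_{x'}(E)+\beta.$$

II. Choose $P$ and $B$ attaining $\kappa(\tau)$, and use Lemma 4.1 with $g=P^\tau1_B$ and $W=\{1,\dots,\tau\}$. The set $\{|g-\pi(g)|>1/8\}$ has probability at least $\delta$, so it contains some $x\in\Delta$. The mean of $g$ on $\Delta$ is within $\delta\le1/16$ of $\pi(g)$. Hence some $x'\in\Delta$ has $|g(x)-g(x')|\ge1/16$, and so $H^2(Q_x,Q_{x'})\ge2^{-13}\epsilon^2\tau$.

Let $p$ and $p'$ be the densities of these two laws. Indistinguishability gives $\int(p-e^{\epsilon'}p')_+\le\beta$, and

$$\sqrt p-\sqrt{p'}\le\epsilon'\sqrt{p'}+\sqrt{(p-e^{\epsilon'}p')_+}.$$

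Square this on $\{p\ge p'\}$, integrate, and argue symmetrically on the complement. We obtain $H^2(Q_x,Q_{x'})\le4\epsilon'^2+4\beta$, which proves the claim. $\square$

## 6 Evaluation on Mobility Models

Theorem 5.1 reduces the analysis of a mobility model to an estimate of $\kappa$. We carry this out analytically in several cases.

**The Worst Location.** Let $t_{\rm mix}$ be the first $t$ at which every row of both $M^t$ and $(M^*)^t$ is within $1/8$ of $\pi$ in total variation. Then $\kappa(t)>0$ exactly when $t<t_{\rm mix}$. Letting $\delta\to0$ shows that the largest possible exposure of a single cell is of order $\min\{1,\epsilon^2t_{\rm mix}\}$.

**Expanders (Example I).** Consider the walk on a $d$-regular graph with $m$ cells, whose nontrivial eigenvalues have modulus at most $\lambda<1$. Since $(|u|-1/8)_+\le2u^2$, we have $\kappa(t)\le\lambda^{2t}/2$.

Conversely, suppose $d^t\le m/2$. Take $\lfloor md^{-t}/2\rfloor$ cells, and let $B$ be the set reachable from them in exactly $t$ steps. Then $\pi(B)\le1/2$, which gives $\kappa(t)\ge3d^{-t}/32$. With constants depending only on $d$ and $\lambda$,

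$$\mathrm{Leak}(\epsilon,\delta)\asymp\min\{1,\ \epsilon^2\log(2/\delta)\}\qquad(1/m\le\delta\le1).$$

**Long Stays (Example II).** Add to this expander isolated absorbing cells of total probability $p\le1/2$. The same estimate gives $\kappa(t)\lesssim p+\lambda^{2t}$. Taking $B$ to be the new cells gives $\kappa(t)\ge3p/8$, and $\kappa(0)\gtrsim1$. Hence $\mathrm{Leak}(\epsilon,1)\asymp\epsilon^2+p$, with constants depending on $\lambda$.

**Computing the Leakage.** For $\delta=1$ we have $\kappa(t)\le2\theta(t)$. Together with (5), this gives $\mathrm{Leak}(\epsilon,1)\asymp\epsilon^2\sum_{t\le\epsilon^{-2}}\theta(t)$. For each $P$, the maximum defining $\theta(t)$ is that of a positive semidefinite form over a cube, which semidefinite programming approximates within a constant factor [14]. So $\mathrm{Leak}(\epsilon,1)$ can be approximated within a universal factor in time polynomial in $1/\epsilon$ and the size of the model.

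## 7 Related Works

### 7.1 Privacy under Temporal Correlations

Our release model and the idea of excluding a $\delta$-fraction of locations come from Xiao and Xiong [1]. Comparing the laws $Q_x$ follows the Pufferfish framework [7], which also has a Rényi version [8].

The closest earlier work is by Cao, Yoshikawa, Xiao and Xiong [2]. They study the same secret and also separate backward from forward leakage. They bound the worst-case likelihood ratio by a recursion, whose value may grow without limit with the length of the trace. Song, Wang and Chaudhuri [3] calibrate noise to a window outside which the secret has little influence, and Song and Chaudhuri [4] study the composition of that mechanism. Chakrabarti et al. [5] obtain essentially optimal independent noise for binary chains.

These works give pure guarantees, which are stronger than Hellinger bounds. In exchange for the weaker measure, Theorem 5.1 has matching bounds for each individual stationary chain and each $\delta$, against adaptive protocols.

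More recently, Deng and Vidyashankar [6] obtained total variation guarantees for noisy statistics of Markov processes through coupling and regeneration. Ye et al. [9] protect the initial state perfectly by redacting part of the trace. Our upper bound does not require two copies of the chain to meet.

### 7.2 Composition and Hidden Markov Models

The principle that a private release costs order $\epsilon^2$ in information underlies advanced composition [10], its optimal form [11], and the contraction inequalities for local privacy [12]. Theorem 5.1 identifies the effective number of releases that a correlated secret pays for.

The theory of filter stability [18, 19, 20] asks whether the posterior of the current state forgets its initialization. We ask how much all observations reveal about one fixed state, uniformly over observation rules.

The memory profile is a thresholded relative of Rosenblatt's strong mixing coefficient [17]. The proof of Lemma 4.4 combines two familiar devices: the deletion of a maximal poorly expanding set, and a Marcinkiewicz-type passage from sets to functions. The latter is similar in spirit to the converse of the expander mixing lemma [21].

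## 8 Conclusion and Future Work

For every finite stationary Markov model and $\epsilon\le1$, we determined up to universal constants how much an adaptively released trace can reveal, in Hellinger distance, about the location at one timestamp. The answer depends only on the memory profile up to lag $\epsilon^{-2}$, and nonadaptive one-bit releases attain it.

Our results do not cover secrets made of several distant timestamps, side information about other timestamps, or nonstationary mobility. The constants are not optimized, and the two parts of Theorem 5.2 differ in their dependence on $\beta$. Finally, Hellinger distance saturates once the leakage is of constant order. Determining how much uncertainty about the location remains beyond that point is a natural next problem.

## References

[1] Y. Xiao and L. Xiong. Protecting locations with differential privacy under temporal correlations. *CCS*, 2015. arXiv:1410.5919.

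[2] Y. Cao, M. Yoshikawa, Y. Xiao, and L. Xiong. Quantifying differential privacy under temporal correlations. *ICDE*, 2017. arXiv:1610.07543.

[3] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017. arXiv:1603.03977.

[4] S. Song and K. Chaudhuri. Composition properties of inferential privacy for time-series data. *Allerton*, 2017. arXiv:1707.02702.

[5] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402, 2022.

[6] F. Deng and A. N. Vidyashankar. Orbit privacy for Markov processes: curvature, mixing, and adaptive release calibration. arXiv:2612.17871, 2026.

[7] D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 39, 2014.

[8] C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Rényi Pufferfish privacy: general additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024.

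[9] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

[10] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[11] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[12] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.

[13] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

[14] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.

[15] U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

[16] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 37, 1966.

[17] M. Rosenblatt. A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci. USA*, 42, 1956.

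[18] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

[19] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.*, 37, 2009.

[20] J. W. Kim and P. G. Mehta. Variance decay property for filter stability. arXiv:2305.12850, 2023.

[21] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.
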